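# THE CONDITIONAL SET-INDEXED EMPIRICAL PROCESS AT THE CURRENT STATE OF A STATIONARY FUNCTIONAL SERIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(X_i,Y_i)$ be a strictly stationary sequence with functional covariates, in which $Y_i$ depends on the past only through $X_i$. We study the empirical process of the responses whose covariates fell in the same cell as the current covariate $X_{n+1}$, centred at the predictive law. Neither mixing nor ergodicity is assumed. The limit theorems require shrinking, well populated cells and an undersmoothing condition in Hellinger distance. If a slowly vanishing proportion of these responses, the most recent ones, is kept, the invariance principle holds over every countable class that is Donsker for the conditional laws. If all are kept, the process remains stochastically bounded and asymptotically equicontinuous, but the invariance principle can fail. For a probability bounded away from 0 and 1, the worst asymptotic error of the usual confidence interval of nominal error $\alpha$ is then equivalent to $\alpha\log^2(1/\alpha)$ as $\alpha\to0$.

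*AMS Subject Classification:* 60F17, 60G10, 62G15, 62M20.

*Key words and phrases:* Conditional distribution, empirical process, functional data, stationary process, forecasting, recurrence times, optional stopping.

## 1. Introduction

Empirical process theory turns an estimate of a distribution into confidence bands and tests. Its conditional version was developed by Stute [18] for independent data, and by Polonik and Yao [15] for classes of sets under strong mixing. Laib and Louani [10] introduced a martingale approach to regression on functional ergodic data. Souddi, Madani and Bouzebda [17] took up the conditional set-indexed empirical process in that framework, in order to free its invariance principle from mixing conditions.

These works leave two difficulties. First, the ergodic theorem says nothing about visits to a shrinking ball. For this reason [10, 17] assume expansions of the small ball probabilities given the past, and these remain restrictions on the dependence. Without a restriction of some kind, the covariates can leave the ball as soon as the responses observed there look significant. This is sampling to a foregone conclusion [1], and it can bring the coverage of a confidence interval arbitrarily close to zero (Example 3). Related iterated logarithms appear in the bounds of Delattre and Gaïffas [3].

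Second, the conditioning point $x$ is fixed, whereas a forecaster needs the law of the next response at $x=X_{n+1}$. In an autoregression this point is a function of the responses being averaged, so it cannot simply be substituted into a theorem for fixed $x$. Beutner, Heinemann and Smeekes [2] discuss this problem for parametric models.

Forecasting from past states that resemble the present one is the method of analogues [11]. Consistent schemes for general ergodic processes were constructed from recurrence times by Ornstein [14] and by Morvai, Yakowitz and Algoet [13]. Limits to consistency are described in [6]. Han, Jana and Wu [7] obtained prediction risks for finite Markov chains without a spectral gap. These results concern consistency or risk. We know of no limit theory for the forecast distribution that is free of assumptions on the dependence of the covariates.

We show that the second difficulty largely removes the first: at the current state, stationarity itself limits the effect of optional stopping. We work with estimators based on cells, and assume that the response depends on the past only through the covariate. Up to an explicit error measuring the Hellinger oscillation of the conditional law over a cell, the results are as follows.

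1. Keep a proportion of order $\theta$ of the available analogues, the most recent ones. Their responses are within $3\theta$ in total variation of an independent sample. This yields the invariance principle over every countable Donsker class when $\theta\to0$ slowly. The order $\theta$ is optimal.
2. The usual estimator, which keeps all analogues, satisfies a Vapnik–Chervonenkis inequality with Gaussian tails, absolute constants and no iterated logarithm.
3. The usual confidence interval for a probability bounded away from 0 and 1 has worst asymptotic error $(1+o(1))\,\alpha\log^2(1/\alpha)$, where $\alpha\to0$ is the nominal error. The upper bound also holds for the Kolmogorov–Smirnov band when the conditional laws are atomless.

Our starting point is classical. It consists of Kac's lemma [9] and Doob's optional skipping [4]. For countable alphabets, Morvai and Weiss [12] used the fact that the symbols following a fixed number of occurrences of a memory word are independent, even when the occurrences are counted backwards. The new problem is that the number of analogues in a finite record depends on their responses. We handle it by observing that this number can rise by at most one from one visit to the next, so that stationarity bounds the rate at which it falls.

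Section 2 defines the processes and lists the assumptions. Section 3 contains the main results, and Section 3.1 treats data-driven bandwidths. Section 4 gives a test of conditional independence, and Section 5 some concluding remarks. The proofs are in Section 6 and examples in Section 7.

## 2. The Set-Indexed Conditional Empirical Process at the Current State

Let $(X_i,Y_i)_{i\in\mathbb Z}$ take values in $\mathcal E\times\mathbb R^d$, where $(\mathcal E,d_{\mathcal E})$ is a separable semi-metric space. Write $\mu$ for the law of $X_0$, and
$$\mathfrak G_{i-1}=\sigma\big(X_i;\ (X_k,Y_k),\,k<i\big).$$
Let $\mathbb G(\cdot\mid x)$ be the conditional law of $Y_0$ given $X_0=x$. Throughout, $\mathcal C$ is a countable class of Borel sets, and $\|\cdot\|$ is the supremum norm over $\mathcal C$.

A *cell rule* assigns to each instant $i$ a set $A_i\ni X_i$ from a countable family of measurable subsets of $\mathcal E$. The set $A_i$ is a measurable function of $(X_i;X_{i-1},Y_{i-1},\dots)$, the same function for all $i$. In the basic example, $A_i$ is the cell containing $X_i$ in a fixed partition. Each cell $a$ also carries a deterministic cap $\ell(a)\in\{0,1,\dots,\infty\}$. The rule and the caps may depend on the sample size $n$.

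The *analogues* are the instants $i\in\{1,\dots,n\}$ with $A_i=A_{n+1}$. List their responses, the most recent first, as $Y_{(1)},Y_{(2)},\dots$. Let $N_n$ be the smaller of their number and $\ell(A_{n+1})$. For $1\le k\le N_n$ put
$$\mathbb G_{n,k}(C)=\frac1k\sum_{j=1}^k\mathbb 1_{\{Y_{(j)}\in C\}},\qquad \nu_{n,k}(C)=\sqrt k\,\big(\mathbb G_{n,k}(C)-\mathbb G(C\mid X_{n+1})\big),$$
and set $\nu_{n,0}=0$.

The *full process* is $\nu_n=\nu_{n,N_n}$. With a partition and $\ell=\infty$, the estimator $\mathbb G_{n,N_n}$ is the usual partitioning estimator. When the cells are the balls of a given radius in an ultrametric space, it is the Nadaraya–Watson estimator with uniform kernel, evaluated at $X_{n+1}$.

The *recent process* is $\tilde\nu_n=\nu_{n,K_n}$, where
$$K_n=\Big\lfloor\theta\,2^{\lfloor\log_2N_n-U\rfloor+U}\Big\rfloor .\tag{1}$$
Here $\theta=\theta_n\in(0,1]$, the variable $U$ is uniform on $[0,1)$ and independent of the data, and $K_n=0$ if $N_n=0$. Thus $\theta N_n/2-1<K_n\le\theta N_n$.

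### 2.1. Assumptions and notation

The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates the total variation distance $\sup_B|P(B)-Q(B)|$. For a cell $a$, let
$$\phi(a)=\mathbb P(A_0=a),\qquad \omega(a)=\sup_{u,v\in a}H\big(\mathbb G(\cdot\mid u),\mathbb G(\cdot\mid v)\big).$$
We write $\phi_n,\omega_n,\ell_n$ for the values of $\phi,\omega,\ell$ at $A_{n+1}$, and $h_n$ for the diameter of $A_{n+1}$.

- **(H1)** The sequence is strictly stationary, and the conditional law of $Y_i$ given $\mathfrak G_{i-1}$ is $\mathbb G(\cdot\mid X_i)$.
- **(H2)** The class $\mathcal C$ is $\mathbb G(\cdot\mid x)$-Donsker for $\mu$-almost every $x$.
- **(H3)** $h_n\to0$ and $\min(n\phi_n,\ell_n)\to\infty$ in probability.
- **(H4)** $N_n\omega_n^2\to0$ in probability.

Let $\mathbb B_x$ be the $\mathbb G(\cdot\mid x)$-Brownian bridge on $\mathcal C$. We write $(X_{n+1},\nu_n)\rightsquigarrow(X,\mathbb B_X)$ if
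$$\mathbb EF(X_{n+1},\nu_n)\to\int\mathbb EF(x,\mathbb B_x)\,\mu(dx)$$
for every bounded, uniformly continuous $F$ on $\mathcal E\times\ell^\infty(\mathcal C)$ that is measurable for the product of the Borel and cylinder $\sigma$-fields.

Finally, if $P_m$ is the empirical measure of $m$ independent draws from $P=\mathbb G(\cdot\mid x)$, let
$$\kappa(x)=\sup_{m\ge1}\sqrt m\;\mathbb E\|P_m-P\|.$$
This is finite for a $P$-Donsker class of sets. For a class of VC dimension $V\geq1$ it is at most an absolute constant times $\sqrt V$ [19].

### 2.2. Comments on the assumptions

Condition (H1) is the martingale condition of [10, 17]. It allows the covariates to depend on earlier covariates and responses in any stationary way. Condition (H2) is already necessary for independent data.

For a partition, (H3) involves only the marginal law $\mu$. By separability it can always be met by letting the cells shrink slowly. No factorization of small ball probabilities is required.

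Condition (H4) is undersmoothing. Hellinger continuity is stronger than the continuity on $\mathcal C$ assumed in [17]. It is what lets us treat every Donsker class. The cap is useful because dependence can make $N_n$ much larger than $n\phi_n$.

## 3. Main Results

Given the data and $U$, draw $X^*$ from the law $\mathbb P(X_0\in\cdot\mid A_0=a)$ at $a=A_{n+1}$. Then $X^*$ has law $\mu$ and lies in the current cell. Given all these variables, let $Y_1^*,Y_2^*,\dots$ be independent with law $\mathbb G(\cdot\mid X^*)$.

**Theorem 1 (Comparison with an independent sample).** *Under (H1), for every $n$ and $\theta$, the total variation distance between the laws of*
$$(X^*,K_n,Y_{(1)},\dots,Y_{(K_n)})\quad\text{and}\quad(X^*,K_n,Y_1^*,\dots,Y^*_{K_n})$$
*is at most*
$$\Delta_n=3\theta+\mathbb E\min\big(1,\omega_n\sqrt{K_n}\big).$$

**Theorem 2 (Invariance principle).** *Assume (H1)–(H3). Suppose that $\theta_n\to0$ and that, in probability,*
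$$\theta_n\min(n\phi_n,\ell_n)\to\infty,\qquad\theta_nN_n\omega_n^2\to0 .$$
*Then $(X_{n+1},\tilde\nu_n)\rightsquigarrow(X,\mathbb B_X)$.*

**Corollary 1.** *Suppose in addition that $\mathbb B_x$ is not identically zero, for $\mu$-almost every $x$. Let $0<\alpha<1$, and let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of the norm of Efron's bootstrap empirical process computed from $Y_{(1)},\dots,Y_{(K_n)}$. Then*
$$\mathbb P\Big(\big|\mathbb G_{n,K_n}(C)-\mathbb G(C\mid X_{n+1})\big|\le\hat c_\alpha K_n^{-1/2}\ \text{ for all }C\in\mathcal C\Big)\to1-\alpha .$$

We now turn to the full process.

**Theorem 3 (The full process).** *Assume (H1).*

*(i) Let $\kappa=\sup_x\kappa(x)$ and $r_n=\mathbb E\min(1,N_n\omega_n^2)$. For all $n$ and $t\ge0$,*
$$\mathbb P\big(\|\nu_n\|>5\kappa+5t+11\big)\le8e^{-t^2}+4r_n^{1/3}.$$

*(ii) Under (H2)–(H4), $\|\nu_n\|=O_{\mathbb P}(1)$ and, for every $\epsilon>0$,*
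$$\lim_{\delta\to0}\limsup_n\mathbb P\Big(\sup_{\mathbb G(C\triangle D\mid X_{n+1})\le\delta}|\nu_n(C)-\nu_n(D)|>\epsilon\Big)=0 .$$

*(iii) Under (H2)–(H4), suppose that $N_n/k_n(A_{n+1})\to1$ in probability for some deterministic positive integers $k_n(a)$. Then $(X_{n+1},\nu_n)\rightsquigarrow(X,\mathbb B_X)$.*

Without the condition in (iii), the usual confidence statements can be wrong. We measure by how much in two standard cases. Let $\bar\Phi$ be the standard normal tail.

- **(a)** Here $d=1$, the class $\mathcal C$ consists of the half-lines $(-\infty,y]$ with $y$ rational, and every $\mathbb G(\cdot\mid x)$ is atomless. Put $T_n=2\|\nu_n\|$ and $\alpha(z)=\mathbb P(2\sup|B|>z)$, with $B$ the standard Brownian bridge.
- **(b)** Here $\mathcal C=\{C\}$ and $p_0\le\mathbb G(C\mid x)\le1-p_0$ for some $p_0>0$ and all $x$. Put $T_n=|\nu_n(C)|/\sqrt{p(1-p)}$ with $p=\mathbb G(C\mid X_{n+1})$, and $\alpha(z)=2\bar\Phi(z)$.

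In both cases $\alpha(z)$ is the nominal error of the confidence region $\{T_n\le z\}$.

**Theorem 4 (Error of the usual confidence regions).** *Assume (H1), (H3) and (H4). In cases (a) and (b),*
$$\limsup_{n\to\infty}\mathbb P(T_n>z)\le(1+o(1))\,\alpha(z)\log^2\frac1{\alpha(z)}\qquad(z\to\infty).$$
*The term $o(1)$ depends only on $z$ and, in case (b), on $p_0$.*

**Theorem 5 (Sharpness).** *There are a stationary ergodic sequence and partitions with the following properties. The space $\mathcal E$ is compact and ultrametric, the cells are balls, and $\ell=\infty$. Each $Y_i$ is a fair bit independent of $\mathfrak G_{i-1}$. Conditions (H1)–(H4) hold with $\mathcal C=\{C\}$, $C=\{1\}$. Moreover:*

*(i) as $z\to\infty$,*
$$\limsup_{n\to\infty}\mathbb P(T_n>z)=(1+o(1))\,\alpha(z)\log^2\frac1{\alpha(z)};$$

*(ii) for every fixed $\theta\in(0,1]$,*
$$\limsup_{n\to\infty}\mathbb P\big(\tilde\nu_n(C)>0\big)\ge\frac12+\frac{\theta}{1300}.$$

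By (i), ergodicity does not give the invariance principle for the full process, even without bias. By (ii), the term $3\theta$ in Theorem 1 has the right order, and Theorem 2 fails for every fixed $\theta$.

### 3.1. The bandwidth selection

Data-driven bandwidths are covered by the notion of a cell rule. Fix countably many candidate partitions and any selector, for instance cross-validation. At each instant $i$, apply the selector to the preceding $m$ observations, and let $A_i$ be the cell of $X_i$ in the selected partition. This uses a record of length $n+m$. The analogues are the instants at which the same cell was selected.

Suppose that
$$H\big(\mathbb G(\cdot\mid u),\mathbb G(\cdot\mid v)\big)\le c_{\mathbb G}\,d_{\mathcal E}(u,v)^\beta,\tag{2}$$
and take $\ell(a)=\lfloor(\operatorname{diam}a)^{-2\beta}\rfloor$. Then $N_n\omega_n^2\le c_{\mathbb G}^2$. Hence, for every selector and every sample size,
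$$\Delta_n\le3\theta+c_{\mathbb G}\sqrt\theta .$$

To check (H3), note that if at most $D$ candidate cells meet a measurable set $\mathcal K$, then
$$\mathbb P(n\phi_n\le M)\le\mu(\mathcal E\setminus\mathcal K)+MD/n .$$
For example, take $\mathcal E=[0,1]^p$ with cubes of side of order $n^{-1/(2\beta+p)}$. By Lemma 1 below, $K_n^{-1/2}=O_{\mathbb P}(\theta_n^{-1/2}n^{-\beta/(2\beta+p)})$ when $\theta_n$ tends to zero slowly. Asymptotically exact bands therefore cost only an arbitrarily slowly growing factor over the classical rate.

## 4. Testing the Independence

Write $Y_i=(Y_{i,1},Y_{i,2})$ and consider
$$\mathcal H_0:\quad\mathbb G(\cdot\mid x)\text{ is the product of its two marginals for }\mu\text{-almost every }x .$$
For countable classes $\mathcal C_1,\mathcal C_2$, the counterpart of the statistic of [17] is
$$\sqrt{K_n}\sup_{C_1\in\mathcal C_1,\,C_2\in\mathcal C_2}\Big|\mathbb G_{n,K_n}(C_1\times C_2)-\mathbb G^{(1)}_{n,K_n}(C_1)\,\mathbb G^{(2)}_{n,K_n}(C_2)\Big|,$$
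where the superscripts denote marginals. Calibrate it at level $\alpha$ by permuting the second components of the $K_n$ responses, and do not reject if $K_n<2$.

**Theorem 6.** *Under (H1), the rejection probability differs by at most $\Delta_n$ from that of the same test applied to $Y_1^*,\dots,Y^*_{K_n}$. Under $\mathcal H_0$ it is at most $\alpha+\Delta_n$, for every $n$.*

This follows from Theorem 1, because the permutation test has level at most $\alpha$ for an independent sample of any size from a product law.

## 5. Concluding Remarks

Under the martingale condition and Hellinger undersmoothing, inference on the predictive law needs only stationarity of the covariates and responses. It is asymptotically exact when the older analogues are discarded. When they are kept, the nominal error in cases (a) and (b) is inflated by at most a squared logarithm.

The proofs use the fact that being analogues is an equivalence relation between instants. We make no claim for balls centred at $X_{n+1}$ in a general semi-metric space. The constant in Theorem 4 is shown to be attained in case (b) only.

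## 6. Appendix

We first isolate the structure seen from one cell.

**Definition 1.** A *window system* with law $P$ and defect $\omega$ is a stationary sequence $(L_j,\varepsilon_j)_{j\in\mathbb Z}$ in $\{0,1,\dots\}\times\mathbb R^d$ with two properties:

- $L_{j+1}\le L_j+1$;
- the conditional law of $\varepsilon_j$ given $\mathcal F_j=\sigma(L_i,\,i\le j;\ \varepsilon_i,\,i<j)$ is almost surely within Hellinger distance $\omega$ of $P$.

The system is *exact* if $\omega=0$. Its *word* is $(\varepsilon_{-1},\dots,\varepsilon_{-L_0})$. We write $S_k=\sum_{i=1}^k(\delta_{\varepsilon_{-i}}-P)$.

**Lemma 1.** *Assume (H1). Given $A_{n+1}=a$ and $X^*=x$, the list $(Y_{(1)},\dots,Y_{(N_n)})$ is the word of a window system with law $\mathbb G(\cdot\mid x)$ and defect $\omega(a)$. Moreover, for integers $1\le k\le\ell(a)$,*
$$\mathbb P(N_n<k\mid A_{n+1}=a)\le\frac{k}{n\phi(a)} .\tag{3}$$

*Proof.* Shift time so that the current instant is $0$, and work under $\mathbb P_a=\mathbb P(\cdot\mid A_0=a)$. Conditioning further on $X^*$ does not change the law of the data.

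By Poincaré's recurrence theorem, the instants $i$ with $A_i=a$ form a doubly infinite sequence $\dots<t_{-1}<t_0=0<t_1<\cdots$. The shift by $t_1$ preserves $\mathbb P_a$, and Kac's lemma gives $\mathbb E_at_1\le1/\phi(a)$. Neither fact requires ergodicity. Put
$$\varepsilon_j=Y_{t_j},\qquad L_j=\min\big(\ell(a),\ \#\{i<j:t_j-t_i\le n\}\big).$$
This sequence is stationary under $\mathbb P_a$, and $L_{j+1}\le L_j+1$.

The event $\{A_0=a\}$ and the variables generating $\mathcal F_0$ are $\mathfrak G_{-1}$-measurable. By (H1), the law of $\varepsilon_0$ given $\mathcal F_0$ is a mixture of the laws $\mathbb G(\cdot\mid u)$, $u\in a$. Hellinger balls are convex, so the second property holds at $j=0$. By stationarity it holds at every $j$, including negative $j$.

Finally, $\mathbb P_a(L_0<k)=\mathbb P_a(-t_{-k}>n)$, and Markov's inequality gives (3). ∎

**Lemma 2.** *Consider a window system with law $P$ and defect $\omega$.*

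*(i) Conditionally on any non-null event of $\mathcal F_{-v}$, the law of $(\varepsilon_{-v},\dots,\varepsilon_{-1})$ is within $\omega\sqrt v$ of $P^{\otimes v}$ in total variation.*

*(ii) For $0<\eta\le1$, there is an exact system with law $P$ whose word is within*
$$\eta+2\eta^{-2}\,\mathbb E\min(1,L_0\omega^2)$$
*of the given word in total variation.*

*Proof.* (i) By convexity, each successive conditional law has Hellinger affinity at least $1-\omega^2/2$ with $P$. Integrate out the coordinates from the last to the first. The joint affinity is at least $(1-\omega^2/2)^v$, so $H^2\le v\omega^2$.

(ii) There is nothing to prove if $\omega=0$. If $\omega>\eta$, the system with $L\equiv0$ will do. Otherwise let $V=\lfloor\eta^2/\omega^2\rfloor\ge\eta^2/(2\omega^2)$, and put $L_j'=\min(L_j,j-1)$ for $1\le j\le V$.

Disintegrate the law of $(L_1',\varepsilon_1,\dots,L_V',\varepsilon_V)$ into successive kernels, chosen so that $L_1'=0$ and $L'_{j+1}\le L'_j+1$ for all histories. Let $Q$ be the law obtained by replacing the kernel of every $\varepsilon_j$ by $P$. As in (i), $Q$ is within $\omega\sqrt V\le\eta$ of the original law.

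Concatenate independent blocks of law $Q$ and shift them by a uniform phase. This is an exact system, and its word is the word at a uniform position $J$ of a block. In the original system, the word at $J$ has the same law as the word at $0$. Also
$$\mathbb P(L_J'\ne L_J)=\mathbb E\min(1,L_0/V)\le2\eta^{-2}\,\mathbb E\min(1,L_0\omega^2).$$
The two errors add up to the stated bound. ∎

The next lemma limits how often the window can shrink.

**Lemma 3.** *In every window system, for integers $m\ge1$ and $\Lambda\ge2$,*
$$\mathbb P(L_{-1}\ge m>L_0)=\mathbb P(L_{-1}<m\le L_0)\le\mathbb P(L_0=m),\tag{4}$$
$$\mathbb P\Big(L_0\ge1,\ \max_{0\le i\le2L_0}L_{-i}>\Lambda L_0\Big)\le\frac8\Lambda .\tag{5}$$

*Proof.* The equality in (4) follows from $\mathbb P(L_{-1}\ge m)=\mathbb P(L_0\ge m)$. The inequality follows from $L_0\le L_{-1}+1$.

Let $D_m$ be the event that $L_{j-1}\ge m>L_j$ for some $j$ with $-\lfloor4m/\Lambda\rfloor<j\le0$. By (4), $\mathbb P(D_m)\le(4m/\Lambda)\mathbb P(L_0=m)$.

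On the event in (5), every integer $m\in(\Lambda L_0/2,\Lambda L_0]$ is crossed downwards during the last $2L_0\le\lfloor4m/\Lambda\rfloor$ steps. Therefore $\sum_mm^{-1}\mathbb 1_{D_m}\ge1/2$ on that event. This sum has expectation at most $4/\Lambda$. ∎

**Proof of Theorem 1.** Condition on $A_{n+1}$, $X^*$ and $U$, and use the system of Lemma 1. For $b\ge0$ put
$$m_b=\lceil2^{b+U}\rceil,\qquad I_b=[m_b,m_{b+1}),\qquad k_b=\lfloor\theta2^{b+U}\rfloor .$$
Then $K_n=k_b$ when $L_0\in I_b$, and $K_n=0$ when $L_0<m_0$.

Let $E_b$ be any event concerning $(\varepsilon_{-1},\dots,\varepsilon_{-k_b})$. We replace the condition $L_0\in I_b$ by $L_{-k_b}\in I_b$, which is decided before these responses are drawn. By Lemma 2(i) and stationarity,
$$\mathbb P(L_0\in I_b,\,E_b)\le\mathbb P(L_0\in I_b)\Big(P^{\otimes k_b}(E_b)+\min(1,\omega\sqrt{k_b})\Big)+\mathbb P(L_0\in I_b,\,L_{-k_b}\notin I_b).$$
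The last event requires an upcrossing of $m_b$ or a downcrossing of $m_{b+1}$ in one of $k_b$ steps. By (4), the sum of its probabilities over $b$ is at most
$$\sum_{b\ge0}k_b\big(\mathbb P(L_0=m_b)+\mathbb P(L_0=m_{b+1})\big)\le\frac{3\theta}2\sum_{b\ge0}2^{b+U}\,\mathbb P\big(L_0=\lceil2^{b+U}\rceil\big).$$
The average of the right side over $U$ is
$$\frac{3\theta}{2\log2}\int_1^\infty\mathbb P(L_0=\lceil y\rceil)\,dy\le3\theta .$$
Sum the first inequality over $b$ and integrate out the conditioning. ∎

**Proof of Theorem 2.** By (3), $K_n\to\infty$ in probability. Also $\omega_n\sqrt{K_n}\to0$ in probability, so $\Delta_n\to0$.

Replace $X_{n+1}$ by $X^*$, both as the first argument of $F$ and in the centring. This moves the arguments of $F$ by at most $h_n$ and $\omega_n\sqrt{K_n}$. By Theorem 1 we may then replace the responses by the $Y_j^*$. Thus
$$\mathbb EF(X_{n+1},\tilde\nu_n)=\mathbb EF_{K_n}(X^*)+o(1),$$
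where $F_k(x)$ is the expectation of $F(x,\cdot)$ at the empirical process of $k$ independent draws from $\mathbb G(\cdot\mid x)$.

By (H2), $F_k(x)\to F_\infty(x)=\mathbb EF(x,\mathbb B_x)$ for almost every $x$. Since $X^*$ has law $\mu$,
$$\mathbb E|F_{K_n}(X^*)-F_\infty(X^*)|\le2\sup|F|\;\mathbb P(K_n<M)+\int\sup_{k\ge M}|F_k-F_\infty|\,d\mu .$$
Let $n\to\infty$ and then $M\to\infty$. ∎

**Proof of Corollary 1.** The norm of a nonzero tight centred Gaussian element has a continuous distribution function, strictly increasing on $[0,\infty)$. For independent samples from $\mathbb G(\cdot\mid x)$, the bootstrap is consistent over every countable Donsker class [5]. Hence $\hat c_\alpha$ tends in probability to the $(1-\alpha)$-quantile of $\|\mathbb B_x\|$. Apply the preceding argument to the events that the norm is at most $\hat c_\alpha\pm\epsilon$, and let $\epsilon\to0$. ∎

For the full process we need a maximal inequality. Let $|\cdot|$ be the supremum seminorm over a countable family of functions, with $|\delta_y-P|\le c$ for all $y$. Put
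$$Z_0=L_0^{-1/2}\max_{k\le L_0}|S_k|,$$
with $Z_0=0$ if $L_0=0$. Let $Z_j$ be the same variable computed at time $j$. It is $\mathcal F_j$-measurable.

**Lemma 4.** *In an exact system, let $M\ge1$, let $\Lambda\ge2$ be an integer, and let $x_g>0$ for $g\ge1$. Set*
$$\pi_g=\sup_{m\ge M2^{-g-1}}\mathbb P(|S_m|>x_g\sqrt m).$$
*Then*
$$\mathbb P\Big(L_0\ge M,\ Z_0>\frac c{\sqrt M}+2\sum_{g\ge1}2^{-g/2}x_g\Big)\le\frac8\Lambda+\sum_{g\ge1}2^{g+1}(g+2+\log_2\Lambda)\,\pi_g .\tag{6}$$
*In particular, for $|\cdot|=\|\cdot\|$ and $P=\mathbb G(\cdot\mid x)$,*
$$\mathbb P\big(Z_0>5\kappa(x)+5t+10\big)\le8e^{-t^2}\qquad(t\ge0).\tag{7}$$

*Proof.* Work outside the event in (5). Suppose that $L_0\ge M$ and $2^s\le L_0<2^{s+1}$, and let $1\le k\le L_0$. Define
$$k^{(l)}=2^l\big(\lfloor k2^{-l}\rfloor-1\big)_+ .$$
Then $k^{(0)}=k-1$ and $k^{(s)}=0$. Each interval $(k^{(l+1)},k^{(l)}]$ consists of at most two dyadic blocks $(v-2^l,v]$. For such a block $v\le k-2^l$. Since $L_{-v}\ge L_0-v$, we obtain
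$$2^l\le L_{-v}\le\Lambda2^{s+1}.\tag{8}$$

Write $l=s-g$. Call $(s,g,v)$ *bad* if (8) holds and $|S_v-S_{v-2^l}|>x_g2^{l/2}$. We consider only $s$ with $2^{s+1}>M$, values $1\le g\le s$, and positive multiples $v\le2^{s+1}$ of $2^l$. If no triple is bad, summing over the blocks bounds $Z_0$ by the threshold in (6).

The responses in the block are independent of $L_{-v}$. For given $s$ and $g$ there are $2^{g+1}$ values of $v$. By stationarity, the expected number of bad triples with a given $g$ is at most
$$2^{g+1}\pi_g\sum_s\mathbb P\big(2^{s-g}\le L_0\le\Lambda2^{s+1}\big)\le2^{g+1}\pi_g\,(g+2+\log_2\Lambda).$$
This proves (6).

For (7), take $M=c=1$, $\Lambda=\lceil2e^{t^2}\rceil$ and $x_g=\kappa(x)+t+\sqrt g$. The bounded differences inequality gives $\pi_g\le e^{-2t^2-2g}$. We have $2\sum2^{-g/2}\le5$ and $2\sum2^{-g/2}\sqrt g\le9$. The right side of (6) is at most
$$4e^{-t^2}+4(1+t^2)e^{-2t^2}\le8e^{-t^2}.\qquad∎$$

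**Proof of Theorem 3.** Apply Lemma 2(ii) conditionally on $(A_{n+1},X^*)$, with $\eta=r_n^{1/3}$. If $r_n=0$, let $\eta\downarrow0$. We may thus replace the word by that of an exact system, at a total cost of $3r_n^{1/3}$ in probability. Centring at $\mathbb G(\cdot\mid X^*)$ changes $\nu_n$ by at most $\omega_n\sqrt{N_n}$ in norm.

(i) We have $\mathbb P(\omega_n\sqrt{N_n}>1)\le r_n$, so the claim follows from (7).

(ii) Now $r_n\to0$. By (3), $N_n\to\infty$ in probability, and hence $\omega_n\to0$ in probability. Boundedness follows from (7), because $\kappa(X^*)$ is finite and its law does not depend on $n$.

For equicontinuity it suffices to treat, given $X^*=x$, the seminorm
$$|\nu|=\sup\{|\nu(C)-\nu(D)|:\mathbb G(C\triangle D\mid x)\le2\delta\}\le2\|\nu\| .$$
Use (6) with $c=2$, with $x_g=\epsilon/10$ for $g\le g_0$, and with $x_g=2(\kappa(x)+\sqrt g)$ for $g>g_0$. For $g>g_0$ we have $\pi_g\le e^{-2g}$. For $g\le g_0$, (H2) gives $\pi_g\to0$ as $M\to\infty$ and then $\delta\to0$.

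Let next $g_0\to\infty$ and finally $\Lambda\to\infty$. For almost every $x$, the threshold in (6) falls below $\epsilon/2$ and the right side tends to zero. These bounds depend on the system only through $x$, so dominated convergence completes the proof.

(iii) Put $k=k_n(A_{n+1})$. Then $k\to\infty$ and $k\omega_n^2\to0$ in probability. By Lemma 2(i), applied to the system of Lemma 1, we may treat $\varepsilon_{-1},\dots,\varepsilon_{-2k}$ as independent with law $\mathbb G(\cdot\mid X^*)$. For such a sample, Doob's submartingale inequality gives, for $0<\delta<1$,
$$\mathbb P\Big(\max_{|m-k|\le\delta k}\|S_m-S_k\|>\epsilon\sqrt k\Big)\le2\kappa(x)\sqrt\delta/\epsilon .$$
Hence $\|\nu_n-S_k/\sqrt k\|\to0$ in probability. We conclude as in Theorem 2. ∎

**Proof of Theorem 4.** Put $\sigma=1/2$ in case (a), and $\sigma^2=P(C)(1-P(C))$ in case (b). Define
$$\psi(z)=\lim_{M\to\infty}\ \sup\ \mathbb P\big(L_0\ge M,\ \|S_{L_0}\|\ge z\sigma\sqrt{L_0}\big),$$
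where the supremum is over exact systems whose law is admissible in the case considered. By the reduction in the preceding proof, $\limsup_n\mathbb P(T_n>z)\le\psi(z-z^{-2})$. Since $\alpha(z-z^{-2})\sim\alpha(z)$, it suffices to bound $\psi$.

Write $\alpha=\alpha(z)$. The explicit normal and Kolmogorov tails give
$$\log(1/\alpha)\sim z^2/2,\qquad\alpha(z-y)\le c_1\alpha(z)e^{2zy}\quad(y\ge0,\ z\ge1).\tag{9}$$
The process $S_{\lfloor mt\rfloor}/(\sigma\sqrt m)$ converges to a process $W_t$, uniformly over the admissible laws. In case (a), after the quantile transformation, $W$ is twice the Kiefer process. In case (b) it is standard Brownian motion. Each coordinate of $W_1$ has variance at most one.

Fix $\lambda\ge1$. Put $\delta=\lambda/z^2$ and $\Lambda=\lceil1/\alpha\rceil$, with $z$ so large that $\delta\le1/2$.

*Step 1: scanning a short range of lengths.* Let
$$p(z)=\mathbb P\Big(\sup_{1\le t\le1+\delta}\frac{\|W_t\|}{\sqrt t}\ge z\Big),\qquad I(y)=\int_0^y\bar\Phi(\sqrt w)\,dw .$$
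Note that $I(y)\uparrow1/2$ as $y\to\infty$. We claim that
$$\limsup_{z\to\infty}\frac{p(z)}{\alpha}\le\frac{\lambda+\sqrt\lambda}{4I(\sqrt\lambda/4)} .\tag{10}$$

Fix $\eta\in(0,1)$. By the Borell–Tsirelson inequality, coordinates of standard deviation less than $1-\eta$ contribute $o(\alpha)$ to $p(z)$. Let $\tau$ be the first time $t\ge1$ at which one of the other coordinates has absolute value at least $z\sqrt t$. Since $\sqrt{\tau+v}-\sqrt\tau\le v/2$, the strong Markov property shows that, given the past at $\tau$, the event $\|W_{\tau+v}\|\ge z\sqrt{\tau+v}$ has probability at least
$$\bar\Phi\Big(\frac{z\sqrt v}{2(1-\eta)}\Big).$$
Integrate over $0\le v\le\sqrt\lambda/z^2$. Each fixed $t$ satisfies $\|W_t\|\ge z\sqrt t$ with probability $\alpha$, so
$$\mathbb P(\tau\le1+\delta)\,\frac{4(1-\eta)^2}{z^2}\,I(\sqrt\lambda/4)\le\frac{\lambda+\sqrt\lambda}{z^2}\,\alpha .$$
Letting $z\to\infty$ and then $\eta\to0$ proves (10).

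Now put $m_b=\lceil(1+\delta)^b\rceil$, $v_b=m_{b+1}$ and $u_b=m_{b-1}$. Discard the event in (5), of probability at most $8\alpha$. Let $b$ be the index with $m_b\le L_0<v_b$. As $M\to\infty$ only large $b$ occur. For these, $v_b\le2L_0$, and hence $L_{-v_b}\le\Lambda v_b$.

*Step 2: the case $L_{-v_b}\ge\delta v_b$.* The event $\{\delta v_b\le L_{-v_b}\le\Lambda v_b\}$ is independent of
$$\Big\{\max_{m_b\le k<v_b}\|S_k\|/(\sigma\sqrt k)\ge z\Big\}.$$
The probability of the latter event has upper limit at most $p(z)$ as $b\to\infty$. By stationarity,
$$\sum_b\mathbb P(\delta v_b\le L_{-v_b}\le\Lambda v_b)=\mathbb E\,\#\{b:L_0/\Lambda\le v_b\le L_0/\delta\}\le1+\frac{\log(2\Lambda/\delta)}{\log(1+\delta)} .$$
The right side is equivalent to $z^4/(2\lambda)$. By (10), this case contributes to $\psi(z)$ at most
$$(1+o(1))\,\frac{\alpha z^4}4\cdot\frac{1+\lambda^{-1/2}}{2I(\sqrt\lambda/4)} .\tag{11}$$

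*Step 3: the case $L_{-v_b}<\delta v_b$.* Since $L$ rises by at most one per step, for large $b$ we have
$$\delta u_b/2\le L_0-u_b\le L_{-u_b}\le\delta v_b+v_b-u_b\le5\delta u_b .$$
Hence $\|S_{L_0}-S_{u_b}\|\le Z_{-u_b}\sqrt{5\delta u_b}$. An exceedance therefore requires
$$\frac{\|S_{u_b}\|}{\sigma\sqrt{u_b}}\ge z-\frac{\sqrt{5\delta}}\sigma Z_{-u_b}.$$
The left side is independent of $\mathcal F_{-u_b}$, and its tail function converges uniformly to $\alpha(\cdot)$. A given integer lies in at most $c_2/\delta$ of the intervals $[\delta u_b/2,5\delta u_b]$. By stationarity, (9) and (7), this case contributes at most
$$\frac{c_2}\delta\sup\mathbb E\,\alpha\Big(z-\frac{\sqrt{5\delta}}\sigma Z_0\Big)\le\frac{c_1c_2z^2\alpha}{\lambda}\sup\mathbb E\,e^{2\sqrt{5\lambda}\,Z_0/\sigma}=O(z^2\alpha).$$
The implied constant depends only on $\lambda$ and $p_0$.

Thus (11) is the leading term. Its last factor tends to one as $\lambda\to\infty$, and $z^4/4\sim\log^2(1/\alpha)$. ∎

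The lower bounds use rules that forget part of the past once.

**Definition 2.** Let $\varepsilon_1,\dots,\varepsilon_T$ be independent fair bits. A *cut rule* of horizon $T$ consists of a stopping time $\tau\in\{1,\dots,T\}$ and an index $u\in\{0,\dots,\tau\}$ determined by the first $\tau$ bits. At step $j$ it prescribes the word $(\varepsilon_{j-1},\dots,\varepsilon_1)$ if $j\le\tau$, and $(\varepsilon_{j-1},\dots,\varepsilon_{u+1})$ if $j>\tau$. Its *output* is the word prescribed at an independent uniform step in $\{1,\dots,T\}$. The choice $\tau=T$ means that no cut is made.

**Lemma 5.** *Let cut rules with horizons $T_r\to\infty$ be given. There are a sequence and partitions with the properties listed before (i) in Theorem 5, and sample sizes $n_r\uparrow\infty$, such that the list of analogue responses at size $n_r$ is within $1/r$ in total variation of the output of the $r$-th rule.*

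*Proof.* Let the $Y_i$ be independent fair bits. We construct finite-valued labels $X_i^1,X_i^2,\dots$ inductively. Each is a stationary function of the $Y_k$, $k<i$, and of auxiliary i.i.d. variables independent of the responses. At every stage the process is a factor of an i.i.d. sequence, and hence ergodic.

Suppose that the first $r-1$ labels have been built, and call their joint value the *parent cell*. Write $T=T_r$ and $q=8T+8$.

*Step 1: controllers.* A controller works in cycles of $4q$ rounds. In each cycle it requests $T$ bits, one after another, and applies the cut rule to them. It makes request $j\le\tau$ in round $8j$ of the cycle. It makes all remaining requests in round $q+8u+4$.

At any request, the bits of the prescribed word were requested at most $q-4$ rounds earlier. All other previous bits of this controller were requested at least $q+4$ rounds earlier.

*Step 2: serving the requests.* To each parent cell, of probability $\pi>0$, attach $4qM$ controllers, where $M=\lfloor n\pi/(qT)\rfloor$ and $n$ will be large. Start $M$ of them in each of the rounds $0,\dots,4q-1$. Order the requests by rounds, and within a round by controllers.

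Starting at time zero, each visit $i$ to the parent cell serves the next request. The new label $X_i^r$ is the index of the requesting controller, and that controller receives $Y_i$. This allocation is predictable. By optional skipping, the controllers receive independent sequences of independent fair bits.

After the first $4q$ rounds, the number of requests in a round is a sum of $4qM$ independent variables in $[0,T]$, with mean $MT$. Call a round *regular* if this number is within $MT/q$ of its mean, both in that round and in each of the preceding $2q$ rounds. The counts are finitely dependent from round to round. By Chebyshev's inequality and the law of large numbers, the long-run proportion of requests in irregular rounds tends to zero as $n\to\infty$.

In a regular round, the prescribed bits lie fewer than $(q-1)MT$ requests back. The other bits of the same controller lie more than $(q+1)MT$ requests back. By the ergodic theorem, the preceding $n$ instants contain between $(q-1)MT$ and $(q+1)MT$ visits to the parent cell, except at a proportion of instants that tends to zero with $n$.

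Outside these exceptions, the list of analogue responses is the prescribed word. The prescribed words have the output law as their long-run distribution, by the law of large numbers over cycles. Fix $n=n_r>n_{r-1}$ so that the exceptional proportion is at most $1/(2r)$. Each new cell has long-run frequency $\pi/(4qM)\ge T/(4n)$.

*Step 3: stationarity.* Restart this mechanism at the points of a new independent Bernoulli process on $\mathbb Z$ of rate $\rho$. This defines a stationary label of the required form. The time since the last restart is geometric. Probabilities at time zero are therefore Abel averages of those in Step 2, up to an error of at most $n\rho$. There are finitely many words of length at most $n$. For small $\rho$, the distance to the output law is thus at most $1/r$, and each new cell has probability at least $T/(5n)$.

Finally let $X_i=(X_i^r)_{r\ge1}$, with distance $2^{-r}$ between sequences that first differ in coordinate $r$. For $n_r\le n<n_{r+1}$, partition according to the first $r$ coordinates. The cells are balls, $n\phi_n\ge T_r/5$ and $\omega_n=0$. ∎

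**Proof of Theorem 5.** We describe countably many families of cut rules, each indexed by an integer $m_*\to\infty$. Apply Lemma 5 to a list that visits every family infinitely often, with $m_*$ increasing. It then suffices to bound the output probabilities from below as $m_*\to\infty$.

*Part (i).* The upper bound is Theorem 4. For the lower bound, let $W$ be a standard Brownian motion and put
$$\xi(u,m)=\frac{W_{u+m}-W_u}{\sqrt m}.$$
We use the following known excursion formula; see Kabluchko [8] and also Siegmund and Venkatraman [16]. If $R$ is a finite union of nondegenerate compact rectangles in $[0,\infty)\times(0,\infty)$, then
$$\mathbb P\Big(\sup_R\xi>z\Big)\sim\frac{z^4}4\,\bar\Phi(z)\iint_R\frac{du\,dm}{m^2}\qquad(z\to\infty).$$
The correlations of $\xi$ are nonnegative. By the Borell–Tsirelson inequality, exceedances of both signs in $R$ have probability at most $e^{-z^2+O(z)}$. So, with $\alpha=2\bar\Phi(z)$, the event $E_R=\{\sup_R|\xi|>z\}$ satisfies
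$$\mathbb P(E_R)\sim\frac{\alpha z^4}4\iint_R\frac{du\,dm}{m^2}.\tag{12}$$

*Step 1: exceedances are isolated.* Fix a rational $\eta\in(0,1/2)$ and an integer $J\ge1$. Put
$$b_0=\lfloor(1-2\eta)\log_2(1/\alpha)\rfloor,\qquad\Theta=2^{\lfloor(1-\eta)\log_2(1/\alpha)\rfloor}.$$
Cover $[0,\Theta]\times[1,2^{b_0}]$ by the tiles
$$2^b\Big([i,i+1]\times\Big[1+\frac lJ,\,1+\frac{l+1}J\Big]\Big),\qquad0\le b<b_0,\quad0\le i<\Theta2^{-b},\quad0\le l<J .$$
There are at most $2J\Theta$ tiles. We claim that, uniformly over tiles $R$,
$$\sum_{R'\ne R}\mathbb P(E_R\cap E_{R'})=o(\alpha z^4).\tag{13}$$

Call two tiles *close* if some values of $\xi$ on them have correlation greater than $\eta/4$. The corresponding time intervals must overlap and have comparable lengths. Thus each tile is close to a bounded number of others, and close pairs have finitely many shapes up to translation and dilation. For such a pair, apply (12) to $R$, $R'$ and $R\cup R'$. Inclusion–exclusion gives $\mathbb P(E_R\cap E_{R'})=o(\alpha z^4)$.

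For any other pair, the variables $\pm\xi(w)\pm\xi(w')$, with $w\in R$ and $w'\in R'$, have variance at most $2+\eta/2$. Their supremum has bounded expectation. The Borell–Tsirelson inequality gives
$$\mathbb P(E_R\cap E_{R'})\le\alpha^{2-\eta/2+o(1)}.$$
Since $\Theta\le\alpha^{\eta-1}$, these terms sum to $o(\alpha)$. This proves (13).

*Step 2: the rule.* Consider the intervals $[u,u+m]$ that belong to the tiles and have endpoints on a fine dyadic grid. Wait for the first time at which one of them ends with $|\xi(u,m)|>z$, choosing the longest if there are several. Forget everything before its left endpoint. Use the horizon $\Theta'=\Theta+2^{b_0+1}\sim\Theta$. Let $\hat m$ be the length of the chosen interval, with $\hat m=0$ if there is none.

If $R$ is the only tile with an exceedance, and the grid detects it, then the chosen interval belongs to $R$. Lengths within a tile differ by a factor of at most $1+1/J$. For each $z$ take a sufficiently fine grid. By (12), (13) and continuity of $\xi$,
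$$\mathbb E\hat m\ge\frac{1-o(1)}{1+1/J}\,\frac{\alpha z^4}4\int_0^\Theta\!\!\int_1^{2^{b_0}}\frac{dm\,du}m=(1-o(1))\,\frac{1-2\eta}{1+1/J}\,\frac{\alpha z^4}4\,\Theta\log\frac1\alpha .$$

At time $v\le\hat m$ after the cut, the retained interval has length $\hat m+v$. Its standardized increment exceeds $z$ in absolute value with conditional probability at least $\bar\Phi\big(\tfrac z2\sqrt{v/\hat m}\big)$. The conditional expected time spent in exceedance is therefore at least
$$\frac{4\hat m}{z^2}\,I(z^2/4)=(1-o(1))\,\frac{2\hat m}{z^2}.$$
Take expectations and divide by $\Theta'$. At a uniform time, the exceedance probability is at least
$$(1-o(1))\,\frac{1-2\eta}{1+1/J}\;\alpha\log^2\frac1\alpha .\tag{14}$$

*Step 3: return to bits.* Apply the same rule to the random walk with steps $(2\varepsilon_j-1)/\sqrt{m_*}$, using $m_*$ steps per unit time, where $m_*$ is a large power of two. The decisions depend on finitely many increments, through sets whose boundaries are null for the Gaussian limit. By the multivariate central limit theorem and Fatou's lemma, (14) bounds from below the lower limit of the output's exceedance probability.

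Include these families for all $\eta$, $J$ and large rational $z$. Then let $z\to\infty$, followed by $\eta\to0$ and $J\to\infty$. Monotonicity and continuity of $\alpha(\cdot)$ extend the conclusion to real $z$.

*Part (ii).* Choose a power of two $\gamma\in(\theta/16,\theta/8]$, and use the horizon $2m_*$. Let $D$ be the event that the signs $2\varepsilon_j-1$ have a positive sum over $(1-\gamma)m_*<j\le m_*$. On $D$ make no cut. Otherwise take $\tau=u=m_*$.

At step $j$, let $\Sigma_j$ be the sum of the $K$ most recent signs, with $K$ computed from the word length by (1). Ignore a vanishing proportion of steps at which the word is short. For $j\le m_*$, we have $\mathbb P(\Sigma_j>0)=1/2+o(1)$. For $j>m_*$, we have $\mathbb P(D^c,\Sigma_j>0)=1/4+o(1)$, because only new bits are retained on $D^c$.

On $D$, the number $K$ depends only on $j$ and $U$. The bivariate central limit theorem gives
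$$\mathbb P(D,\Sigma_j>0\mid U)=\frac14+\frac{\arcsin\varrho_j}{2\pi}+o(1),$$
where $\varrho_j\ge0$ is the correlation between the sum defining $D$ and the sum of the last $K$ signs.

If $m_*<j\le(1+\gamma)m_*$ and $m_*$ is large, then $2\gamma m_*\le K\le32\gamma m_*$. The second sum then contains the first, and $\varrho_j\ge32^{-1/2}>1/6$. These steps form a proportion $\gamma/2$ of the horizon. The output probability therefore has lower limit at least
$$\frac12+\frac{\gamma}{24\pi}\ge\frac12+\frac\theta{1300}.\qquad∎$$

## 7. Examples

**Example 1 (Functional autoregression).** Let $(X_i)$ be any stationary solution, in a separable Banach space, of
$$X_{i+1}=\rho(X_i)+e_{i+1},$$
where $\rho$ is Hölder of order $\beta$ and $e_{i+1}$ is independent of $(X_k)_{k\le i}$. Let $Y_i=\Pi X_{i+1}$ for a bounded linear map $\Pi$ into $\mathbb R^d$. Suppose that $\Pi e_i$ is Gaussian with invertible covariance $\Sigma$. Then (H1) holds, and
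$$H\big(\mathbb G(\cdot\mid u),\mathbb G(\cdot\mid v)\big)\le\tfrac12\big|\Sigma^{-1/2}\Pi(\rho(u)-\rho(v))\big| .$$
So (2) holds for the norm of the space. With slowly shrinking cells, the caps of Section 3.1 and $\theta_n\to0$ slowly, Theorem 2 applies to every countable VC class. The map $\rho$ need not be a contraction.

**Example 2 (Markov chains).** Let $(X_i)$ be any stationary Markov chain on $D$ states. Take $Y_i=X_{i+1}$, singleton cells, $\ell=\infty$ and the class of all subsets. Then $\omega_n=0$ and $\kappa\le\sqrt D/2$. By Theorem 3(i), with probability at least $1-8e^{-t^2}$, either the current state has not been visited before, or its empirical transition row is within
$$\frac{2.5\sqrt D+5t+11}{\sqrt{N_n}}$$
of the true row in total variation. The bound involves neither a mixing time nor the stationary probabilities.

**Example 3 (A fixed cell).** Theorem 3(i) has no counterpart at a fixed cell $a$. Let the $Y_i$ be independent fair bits, and divide time into periods of length $n$ with an independent uniform phase. At the start of each period the covariate enters $a$. It stays until the $m$ responses of this visit satisfy $|\sum(2Y_i-1)|>z\sqrt m$, or until $m=T$. It spends the rest of the period outside $a$.

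This sequence is ergodic and satisfies (H1) with $\omega=0$. Given $z$ and $\eta>0$, the law of the iterated logarithm provides $T$ such that the boundary is crossed with probability at least $1-\eta$. If $n\ge T/\eta$, the record contains exactly one complete visit and no part of another, with probability at least $1-\eta$. The usual interval at $a$ then misses the true probability $1/2$ with probability at least $1-2\eta$, however large $z$ is.

## References

1. F. J. Anscombe, Fixed-sample-size analysis of sequential observations, *Biometrics*, **10** (1954), 89–100.
2. E. Beutner, A. Heinemann and S. Smeekes, A justification of conditional confidence intervals, *Electron. J. Stat.*, **15** (2021), 2517–2565.
3. S. Delattre and S. Gaïffas, Nonparametric regression with martingale increment errors, *Stochastic Process. Appl.*, **121** (2011), 2899–2924.
4. J. L. Doob, Note on probability, *Ann. of Math.*, **37** (1936), 363–367.
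5. E. Giné and J. Zinn, Bootstrapping general empirical measures, *Ann. Probab.*, **18** (1990), 851–869.
6. L. Györfi, G. Morvai and S. J. Yakowitz, Limits to consistent on-line forecasting for ergodic time series, *IEEE Trans. Inform. Theory*, **44** (1998), 886–892.
7. Y. Han, S. Jana and Y. Wu, Optimal prediction of Markov chains with and without spectral gap, *IEEE Trans. Inform. Theory*, **69** (2023), 3920–3959.
8. Z. Kabluchko, Extreme-value analysis of standardized Gaussian increments, arXiv:0706.1849 (2007).
9. M. Kac, On the notion of recurrence in discrete stochastic processes, *Bull. Amer. Math. Soc.*, **53** (1947), 1002–1010.
10. N. Laib and D. Louani, Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, *J. Multivariate Anal.*, **101** (2010), 2266–2281.
11. E. N. Lorenz, Atmospheric predictability as revealed by naturally occurring analogues, *J. Atmospheric Sci.*, **26** (1969), 636–646.
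12. G. Morvai and B. Weiss, On estimating the memory for finitarily Markovian processes, *Ann. Inst. H. Poincaré Probab. Statist.*, **43** (2007), 15–30.
13. G. Morvai, S. J. Yakowitz and P. Algoet, Weakly convergent nonparametric forecasting of stationary time series, *IEEE Trans. Inform. Theory*, **43** (1997), 483–498.
14. D. S. Ornstein, Guessing the next output of a stationary process, *Israel J. Math.*, **30** (1978), 292–296.
15. W. Polonik and Q. Yao, Set-indexed conditional empirical and quantile processes based on dependent data, *J. Multivariate Anal.*, **80** (2002), 234–255.
16. D. Siegmund and E. S. Venkatraman, Using the generalized likelihood ratio statistic for sequential detection of a change-point, *Ann. Statist.*, **23** (1995), 255–271.
17. Y. Souddi, F. Madani and S. Bouzebda, Some characteristics of the conditional set-indexed empirical process involving functional ergodic data, *Bull. Inst. Math. Acad. Sin. (N.S.)*, **16** (2021), 367–399.
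18. W. Stute, Conditional empirical processes, *Ann. Statist.*, **14** (1986), 638–647.
19. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
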